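# Network-Free Guarantees for Regional Surveillance in the SEIR Metapopulation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Random testing can flag a region only when its prevalence is high enough, so surveillance guarantees usually rest on prevalences estimated from mobility data. We ask what can be guaranteed from the disease parameters alone. We work in the deterministic SEIR metapopulation model with common disease rates, $R_0>1$, no prior immunity, and travel that does not depend on disease state.

First, we determine the exact range, over all mobility networks, of the peak prevalence of the worst-affected region. In the small-seed limit its endpoints differ by at most a factor of two. The upper endpoint is the peak of an isolated population. The lower endpoint is explicit and is approached by one-way networks.

Second, on every connected network with symmetric flows, almost every region becomes visible early. With $\mathrm{poly}(1/a,1/\varepsilon)$ tests per region per period, all regions except an expected population share $\varepsilon$ are flagged by the first testing round at which their cumulative incidence exceeds a small level $a$. The number of tests per region does not depend on the number of regions, their sizes, the travel rates, or the origin of the outbreak.

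**Keywords:** epidemic surveillance; metapopulation models; peak prevalence; reversible Markov chains

## 1 Introduction

An agency facing a new pathogen needs to learn whether an outbreak is under way and which regions it has reached. Neagu, Keithley, Zan, Pemmaraju and Adhikari [1] cast both tasks as test allocation problems on an SEIR metapopulation. They also seek to express the quality of an allocation through the parameters of the disease. Their link is the largest regional prevalence $p_{\max}$, which they approximate spectrally and compare with simulations.

This leaves two basic questions open. *1) How far can the mobility network move $p_{\max}$? 2) Can mobility hide the outbreak from a large share of the regions?*

Both are nonlinear problems. Travel can bring susceptible people to a region at its peak, which might raise that peak. Travel can also bring people who have already recovered. A region might then accumulate past infections while containing almost nobody who would test positive. A general answer has to cover arbitrarily many regions, with travel rates on arbitrarily many scales.

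For the model of Section 3, our contributions are as follows.

- **The exact range of the peak (Theorem 1).** No network pushes any region above the highest peak that the regions would reach in isolation. No network keeps every region below an explicit level $p_-$. Both bounds are sharp over directed networks. If at most a fraction $\eta$ of each region is infected initially, then
$$\frac{\bar p}{2}<p_{\max}\le \bar p+\eta,\qquad \bar p:=\frac{\sigma}{\sigma+\gamma}\Big(1-\frac{1+\ln R_0}{R_0}\Big).$$
- **Early visibility of almost every region (Theorem 2).** On a connected symmetric network, consider the first testing round at which a region's cumulative incidence exceeds a small level $a$. Outside regions of total population share $\varepsilon$, its prevalence at that round is at least $(a\varepsilon)^C$. The exponent $C$ depends only on the disease rates per testing period.
- **Surveillance without mobility data (Corollary 3).** On such networks, one fixed testing schedule detects almost every region by that round.

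## 2 Related Work

Three lines of research are relevant.

**Surveillance Allocation:** Submodular methods for outbreak detection [2, 3] take outbreak scenarios as input, and the lattice formulation of [1] takes a prevalence vector. Tight approximation ratios are known for closely related coverage objectives [4]. These results compare an allocation with the best one for the given input. Our guarantees are absolute and require no such input.

**Epidemic Peaks and Mobility:** Peak prevalence in a single population has been approximated for SEIR [5, 6] and for models with more stages [7, 8]. For one population, the bound $\bar p$ is an elementary consequence of the classical conservation law [9].

On networks, the effect of topology on peaks has been studied numerically [1, 10], and nodewise peak bounds are known in a class of SIR models with rank-one interactions [11]. Other rigorous results concern early spread under altered migration [12], endemic SIS levels [13], and stochastic outbreaks in two communities with rare travel [14]. We know of no earlier determination of the range of $p_{\max}$, and of no network-independent prevalence bound for a typical region.

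**Reaction and Diffusion:** The principle that equal diffusion preserves convex invariant sets is due to Weinberger [15]. Our contribution to the upper bound is to show that the squared SEIR peak is convex. Our extremal networks imitate a chemostat [16].

The result closest in spirit to Theorem 2 is Zlatoš's bound on the width of ignition fronts [17], which holds in Euclidean dimensions up to three and can fail in higher dimensions. We assume no geometry and allow a small exceptional set. Lemma 8 uses the classical Blaschke product argument [18]. Related comparisons between long and short times for reversible processes appear in [19, 20].

## 3 Preliminaries

**Metapopulation SEIR Dynamics:** We use the model of [1]. There are finitely many regions, with positive initial populations. Every individual in region $k$ moves to region $j$ at a constant rate $w_{jk}\ge0$. A *network* consists of these rates and populations. The transmission, progression and recovery rates $\beta,\sigma,\gamma>0$ are the same everywhere, and $R_0=\beta/\gamma>1$.

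Let $N_j(t)$ be the current population of region $j$, and let $s_j,e_j,i_j,r_j$ be its compartment fractions. Put
$$\mu_{jk}=w_{jk}N_k/N_j,\qquad (Lg)_j=\sum_k\mu_{jk}(g_k-g_j).$$
With products taken coordinatewise, the model reads
$$s'=Ls-\beta si,\quad e'=Le+\beta si-\sigma e,\quad i'=Li+\sigma e-\gamma i,\quad r'=Lr+\gamma i.\tag{1}$$

We call $i_j$ the *prevalence*. The *cumulative incidence* $c_j=1-s_j$ is the fraction of the region's current occupants who have ever been infected. Throughout, $r(0)=0$ and the *seed* $c(0)=e(0)+i(0)$ is not identically zero. We write $\eta=\max_jc_j(0)$.

The state $x_j=(s_j,e_j,i_j)$ lies in $\mathcal X=\{(s,e,i)\ge0:s+e+i\le1\}$. The fully susceptible state is $x^\circ=(1,0,0)$. The *isolated* model $x'=F(x)$ is (1) with $L=0$.

**Symmetric Networks:** A network is *symmetric* if $w_{jk}N_k=w_{kj}N_j$ for all $j,k$, so that equally many people travel in each direction. Populations are then constant. Let $\nu_j$ be the population share of region $j$, and write $\langle g\rangle=\sum_j\nu_jg_j$ and $\|g\|^2=\langle |g|^2\rangle$.

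In this case $L$ is self-adjoint and negative semidefinite on $L^2(\nu)$. It generates a reversible Markov chain $X_u$ with semigroup $P_u=\exp(uL)$. We write $\Pr_j$ and $\Pr_\nu$ for the chain started at $j$ and from $\nu$.

**Disease Constants:** Let $\lambda>0$ solve $(\sigma+\lambda)(\gamma+\lambda)=\beta\sigma$. For $\delta>0$ define
$$s_\delta=\frac{(\sigma+\delta)(\gamma+\delta)}{\beta\sigma},\qquad p(\delta)=\frac{\delta(1-s_\delta)}{\beta s_\delta},\qquad p_-=\max_{\delta>0}p(\delta).$$
Infection grows at exponential rate $\delta$ when the susceptible fraction is held at $s_\delta$. Note that $p(\delta)>0$ exactly when $\delta<\lambda$.

## 4 Problem Formulation

### 4.1 The worst-affected region

An alarm based on a prevalence threshold sounds only if some region crosses that threshold.

**PEAK RANGE:** Given $\beta,\sigma,\gamma$, determine the possible values of $p_{\max}=\sup_{j,t}i_j(t)$ over all networks.

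For $x\in\mathcal X$ with $e+i>0$, let $\mathcal P(x)$ be the peak prevalence of the isolated model started at $x$. Lemma 4 extends $\mathcal P$ continuously to $\mathcal X$. Thus $p_+:=\mathcal P(x^\circ)$ is the isolated peak for a vanishing seed, and this is the value assigned to an unseeded region.

**THEOREM 1 (RANGE OF THE REGIONAL PEAK).**

(a) *For every network and seed, $p_-<p_{\max}\le\max_j\mathcal P(x_j(0))$.*

(b) *Fix an initial state $x$ for one seeded region, with prevalence at most $p_-$, and let all other regions be fully susceptible. As the network varies, the values of $p_{\max}$ form a dense subset of $[p_-,\mathcal P(x)]$.*

(c) *We have $p_-\ge\bar p/2$, $p_+\le\bar p$, and $\max_j\mathcal P(x_j(0))\le\bar p+\eta$. For fixed $\sigma,\gamma$, the ratio $p_+/p_-$ tends to $2$ as $R_0\downarrow1$.*

### 4.2 Almost every region

Mapping the outbreak requires a signal from most regions. We take the testing period as the unit of time, so tests occur at times $1,2,\dots$. As in [1], a test in region $j$ at time $T$ is positive independently with probability $i_j(T)$. For a tolerance $a>0$, define the *deadline*
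$$\tau_j=\min\{T\in\{1,2,\dots\}:c_j(T)>a\}.$$

**REGIONAL EARLY DETECTION:** Without knowing the network or the seed, choose a number of tests per region per period so that almost every region has a positive test by its deadline.

**THEOREM 2 (EARLY VISIBILITY).** *There are constants $a_0,C>0$, depending only on $\beta,\sigma,\gamma$, with the following property. For every connected symmetric network, every seed, every $0<a\le a_0$ and every $0<\varepsilon<1$, all deadlines are finite and*
$$\nu\{j:\ i_j(\tau_j)<(a\varepsilon)^C\}\le\varepsilon.$$

**COROLLARY 3.** *Under the same assumptions, perform $m=\lceil(2/(a\varepsilon))^C\ln(2/\varepsilon)\rceil$ tests in each region in each period. The regions with no positive test by their deadlines have expected population share at most $\varepsilon$.*

PROOF. Apply Theorem 2 with $\varepsilon/2$. A region outside the exceptional set is missed at its deadline with probability at most $\exp(-m(a\varepsilon/2)^C)\le\varepsilon/2$. ∎

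## 5 Approach

Sections 5.1–5.4 prove Theorem 1. Sections 5.5 and 5.6 prove Theorem 2 and can be read independently.

### 5.1 Convexity of the squared peak

Travel replaces regional states by convex combinations. We therefore look for a convex function that controls the future peak.

**LEMMA 4.** *The function $\mathcal P^2$ extends to a convex Lipschitz function $\Phi:\mathcal X\to[0,1]$.*

PROOF. For $x=(s,e,i)$ let
$$Z_x(\rho)=e+i+s\,(1-\exp(-\beta\rho))-\gamma\rho .$$
Call a Lipschitz function $y:[0,1/\gamma]\to[0,\infty)$ an *envelope* of $x$ if
$$y(0)\ge i^2,\qquad y'\ge2\sigma Z_x-2(\sigma+\gamma)\sqrt y\quad\text{almost everywhere.}\tag{2}$$
Let $\Phi(x)$ be the infimum of $\max y$ over all envelopes of $x$. The constant $1$ is an envelope, so $\Phi\le1$.

The function $Z_x$ is affine in $x$, the square is convex, and the square root is concave. Hence a convex combination of envelopes is an envelope of the same combination of states. It follows that $\Phi$ is convex.

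If $y$ is an envelope of $x$, then $y+2|x-\tilde x|_1(1+\sigma\rho)$ is an envelope of $\tilde x$. So $\Phi$ is Lipschitz.

Now let $e+i>0$ and run the isolated model from $x$. The variable $\rho(t)=\int_0^ti$ increases strictly to some $\rho_\infty\le1/\gamma$. Integrating the equations gives $e(t)+i(t)=Z_x(\rho(t))$. This quantity converges and is integrable in time, so $Z_x(\rho_\infty)=0$.

Define $y_x(\rho(t))=i(t)^2$. Then $y_x'=2(\sigma e-\gamma i)$, so (2) holds with equality on $[0,\rho_\infty)$. Since $Z_x$ is concave and $Z_x(0)>0$, we have $Z_x\le0$ beyond $\rho_\infty$. Extending $y_x$ by zero therefore gives an envelope.

Let $y$ be any envelope. On an interval where $y<y_x$, (2) gives $(y_x-y)'\le0$. Since $y(0)\ge y_x(0)$, no such interval exists. Thus $\Phi(x)=\max y_x=\mathcal P(x)^2$. ∎

**The upper bound in Theorem 1(a).** Let $\varphi_h$ be the isolated flow. The future peak cannot increase along it, so $\Phi(\varphi_h(x))\le\Phi(x)$. By (1),
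$$x_j(t+h)=\Big(1-h\sum_k\mu_{jk}\Big)\varphi_h(x_j(t))+h\sum_k\mu_{jk}x_k(t)+o(h).$$
Lemma 4 now bounds the upper right derivative:
$$D^+\Phi(x_j)\le\sum_k\mu_{jk}\big(\Phi(x_k)-\Phi(x_j)\big).\tag{3}$$
The right side is nonpositive at every maximizing index, so $\max_j\Phi(x_j(t))$ is nonincreasing. The bound follows because $i_j^2\le\Phi(x_j)$. ∎

### 5.2 A level that some region must exceed

**PROPOSITION 5.** *Let $0<\delta<\lambda$. If $i_j\le p(\delta)$ in every region throughout $[0,T]$, then $\gamma i_j\ge\delta r_j$ in every region throughout $[0,T]$.*

PROOF. Put
$$u=\gamma i-\delta r,\qquad v=e+i-(R_0s_\delta-1)r.$$
Using (1) and the identity $\gamma\sigma(R_0s_\delta-1)=\delta(\sigma+\gamma+\delta)$, we obtain
$$u'=Lu+\gamma\sigma v-(\sigma+\gamma+\delta)u,\qquad v'=Lv+\beta(s-s_\delta)i .$$
The hypothesis gives
$$1-s=v+\frac{\beta s_\delta}{\delta}i-\frac{R_0s_\delta}{\delta}u\le v+1-s_\delta-\frac{R_0s_\delta}{\delta}u .$$
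Therefore
$$v'\ge Lv+\beta i\Big(\frac{R_0s_\delta}{\delta}u-v\Big).$$
So $(u,v)$ satisfies a linear differential inequality whose off-diagonal coefficients are nonnegative. It is nonnegative initially, since $r(0)=0$, and hence stays nonnegative. ∎

**The lower bound in Theorem 1(a).** Choose $\delta$ with $p(\delta)=p_-$ and suppose $p_{\max}\le p_-$. The total recovered population $R=\sum_jN_jr_j$ is positive for $t>0$. By Proposition 5,
$$R'=\gamma\sum_jN_ji_j\ge\delta R$$
at all times. This is impossible because the total population is bounded. ∎

### 5.3 Networks that fill the interval

An initial state $x$ has $s+e+i=1$, so
$$Z_{x^\circ}\le Z_x\le Z_{x^\circ}+e+i.\tag{4}$$
In particular $\mathcal P(x^\circ)\le\mathcal P(x)$. The values in Theorem 1(b) therefore lie in the stated interval. The next proposition shows that they are dense.

**PROPOSITION 6.** *In the setting of Theorem 1(b), let $p_-<p<\mathcal P(x)$. There is a sequence of directed paths on which $p_{\max}\to p$.*

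PROOF. We first dilute a single population with susceptibles at a controlled rate $d(t)\ge0$:
$$x'=F(x)+d(t)(x^\circ-x).\tag{5}$$
We then realize the control with constant travel rates.

The isolated model satisfies $i''=\sigma(\beta s-\gamma)i-(\sigma+\gamma)i'$. We use the following consequence:

(∗) If $i'=0$ and $\beta s\le\gamma$ at some time, then $i$ never increases afterwards.

*Step 1: the control.* Keep $d=0$ until the first time $t_1$ with $i=p$. At that time $\sigma e>\gamma p$. Otherwise $i'=0$ and $i''\le0$, and (∗) would give $\mathcal P(x)=p$.

From $t_1$ on, use $d=\sigma e/p-\gamma$ for as long as it is positive. This holds $i$ at $p$ and gives the planar system
$$s'=-\beta ps+d(1-s),\qquad e'=\beta ps-(\sigma+d)e$$
in the triangle $\{s\ge0,\ \sigma e\ge\gamma p,\ s+e\le1-p\}$.

This triangle contains no equilibrium. An equilibrium with $d>0$ would satisfy $s=s_d$ and $p=p(d)\le p_-$. One with $d=0$ would have $s=0$, and then $e'<0$.

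By the Poincaré–Bendixson theorem, an orbit staying in the triangle forever would yield a periodic orbit there, which would enclose an equilibrium. Since (5) preserves $\mathcal X$, the control must reach $0$ at a finite time $t_2$.

At that time $e'\le0$, so $\beta s\le\gamma$. Set $d=0$ afterwards. By (∗), the controlled peak is $p$ and $\Phi(x(t_2))=p^2$.

*Step 2: the network.* Let $V(t)=\exp\int_0^td$. For large $\omega$, take regions $0,\dots,\lceil\omega t_2\rceil$, with $w_{k-1,k}=\omega$ and no other travel. Seed region $0$, and set
$$N_0(0)=1,\qquad N_k(0)=V(k/\omega)-V((k-1)/\omega)+\omega^{-2}\quad(k\ge1).$$
The regions $k\ge1$ stay fully susceptible. Region $0$ obeys (5) with $d_\omega=N_0'/N_0$.

Let $\Pi$ be Poisson with mean $\omega t$. Then
$$N_0(t)=\mathbb E\,V(\Pi/\omega)+O(1/\omega),$$
$$N_0'(t)=\omega\,\mathbb E\big[V((\Pi+1)/\omega)-V(\Pi/\omega)\big]+O(1/\omega).$$
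The function $V$ is Lipschitz, and it is continuously differentiable except at $t_1$. The law of large numbers therefore gives $d_\omega(t)\to d(t)$ for $t\ne t_1$. Also
$$\int_0^\infty d_\omega=\ln N_0(\infty)\to\ln V(t_2)=\int_0^\infty d.$$
By Scheffé's lemma, $d_\omega\to d$ in $L^1(0,\infty)$.

Gronwall's inequality shows that the state of region $0$ converges to the controlled state uniformly on $[0,t_2]$. After $t_2$, inequality (3) allows $\Phi$ to increase by at most $\int_{t_2}^\infty d_\omega=o(1)$. Hence $p_{\max}\to p$. ∎

### 5.4 The factor of two

PROOF OF THEOREM 1(c). Put $\theta=1/R_0$ and $h(\theta)=1-\theta+\theta\ln\theta$. Then $\max Z_{x^\circ}=h(\theta)$. By (4), the constant $(\bar p+\eta)^2$ is an envelope of every $x_j(0)$, and $\bar p^2$ is an envelope of $x^\circ$. This proves the upper bounds.

For the lower bound, write $\delta=2\xi\sigma\gamma/(\sigma+\gamma)$. Since $R_0s_\delta=(1+\delta/\sigma)(1+\delta/\gamma)$,
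$$p(\delta)=\frac{\sigma}{\sigma+\gamma}\,2\xi\Big(\frac1{R_0s_\delta}-\theta\Big),\qquad 1+2\xi\le R_0s_\delta\le(1+\xi)^2.\tag{6}$$
It therefore suffices to show $2G\ge h$ on $[0,1]$, where
$$G(\theta)=\max_{0\le\xi\le1}2\xi\big((1+\xi)^{-2}-\theta\big).$$

The maximizer satisfies $\theta=(1-\xi)/(1+\xi)^3$, and $G'=-2\xi$. Thus
$$(2G-h)'(\theta)=\psi(\xi):=3\ln(1+\xi)-\ln(1-\xi)-4\xi .$$
We have $\psi(0)=0$ and $\psi'(\xi)=2\xi(2\xi-1)/(1-\xi^2)$. So $\psi$ is first negative and then positive on $(0,1)$. As $\theta$ runs from $0$ to $1$, $\xi$ runs from $1$ to $0$, and $2G-h$ first increases and then decreases. It vanishes at both ends, so it is nonnegative.

For the limiting ratio, the left inequality in (6) gives
$$p_-\le\frac{\sigma}{\sigma+\gamma}(1-\sqrt\theta)^2.$$
Next, run the isolated model from a seed with $e=0$. The quantity $v=\sigma e-(\gamma+\lambda)i$ satisfies
$$v'=\sigma\beta(s-1)i-(\sigma+\gamma+\lambda)v,$$
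so it stays nonpositive. Hence $i\ge\sigma(e+i)/(\sigma+\gamma+\lambda)$. Since $\max_t(e+i)\ge h(\theta)$ by (4), we get
$$p_+\ge\frac{\sigma\, h(\theta)}{\sigma+\gamma+\lambda}.$$
As $R_0\downarrow1$, we have $\lambda\to0$ and $h(\theta)/(1-\sqrt\theta)^2\to2$. Together with $p_+\le2p_-$, this gives $p_+/p_-\to2$. ∎

### 5.5 Two estimates for symmetric networks

From now on the network is connected and symmetric. All constants depend only on $\beta,\sigma,\gamma$. Fix
$$\delta=\lambda/2,\qquad b=1-s_\delta,\qquad a_0=b/8,\qquad 0<a\le a_0.$$

We must show that, at a typical deadline, much of the cumulative incidence is recent. The first estimate says that the surroundings of a lightly affected region held very little infection in the past.

**LEMMA 7.** *If $c_j(T)\le a_0$ and $0\le\ell\le T$, then*
$$\Pr\nolimits_j\big[i_{X_\ell}(T-\ell)>8\exp(-\delta\ell)\big]\le\tfrac14 .$$

PROOF. Since $c'\ge Lc$, the process $c_{X_u}(T-u)$ is a nonnegative supermartingale. Let $S$ be the first time it exceeds $b$. The maximal inequality gives $\Pr_j[S\le\ell]\le1/8$.

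The function $z=i+\frac{\sigma}{\sigma+\delta}e$ satisfies $i\le z\le1$ and
$$z'=Lz+\delta z+\frac{\sigma\beta}{\sigma+\delta}(s-s_\delta)i .$$
Before time $S$, the last term is nonnegative along the path. So $\exp(\delta u)z_{X_u}(T-u)$, stopped at $S$, is a supermartingale. It follows that
$$\mathbb E_j\big[i_{X_\ell}(T-\ell)\,\mathbf 1_{S>\ell}\big]\le\exp(-\delta\ell).$$
Markov's inequality bounds the remaining probability by $1/8$. ∎

The second estimate says that mass which fails to reach a region quickly cannot reach it much later either, up to a small error. One-way delay lines violate this, so symmetry is essential here.

**LEMMA 8.** *Let $f$ be a vector, $n\ge1$ an integer, and $u\ge4n$. There is a vector $M\ge0$ with $\|M\|\le\|f\|$ such that the following holds for every region $k$ and every $\chi\ge0$. If $|(P_qf)_k|\le\chi$ for at least $n$ values $q\in\{1,\dots,2n\}$, then*
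$$|(P_uf)_k|\le\exp(4n)\,\chi+\exp(-n^2/u)\,M_k .$$

PROOF. For complex $\zeta$ with $\operatorname{Re}\zeta\ge0$, the operator $P_\zeta$ is a contraction on $L^2(\nu)$. Define
$$M_k=\frac1\pi\int_{\operatorname{Re}\zeta=0}|(P_\zeta f)_k|\,\frac{u}{u^2+|\zeta|^2}\,|d\zeta| .$$
The kernel has total mass one, so Minkowski's inequality gives $\|M\|\le\|f\|$.

Fix $k$, and let $q_1<\dots<q_n$ be values as in the hypothesis. Put
$$g(\zeta)=(P_\zeta f)_k,\qquad B(\zeta)=\prod_{l=1}^n\frac{\zeta-q_l}{\zeta+q_l}.$$
The entire function $g$ is bounded on the right half-plane. Also $|B|=1$ on the imaginary axis, and $B\to1$ at infinity.

Apply the residue theorem to $\frac{g(\zeta)}{B(\zeta)}\cdot\frac{2u}{\zeta^2-u^2}$ on large right half-discs. The arc contributes nothing in the limit, and we get
$$\frac{|g(u)|}{B(u)}\le M_k+\chi\sum_{l=1}^n\frac{1}{|B'(q_l)|}\cdot\frac{2u}{u^2-q_l^2}.$$

The nodes are distinct integers in $[1,2n]$, so
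$$\frac1{|B'(q_l)|}\le\frac{(4n)^n}{(l-1)!\,(n-l)!},\qquad \frac{2u}{u^2-q_l^2}\le\frac{2}{3n}.$$
The sum is therefore at most $(8n)^n/(3\,n!)\le\exp(4n)$. Finally,
$$0<B(u)\le\exp\Big(-\frac2u\sum_lq_l\Big)\le\exp(-n^2/u).\qquad∎$$

### 5.6 Old infections are negligible at the deadline

All times in this subsection are integers.

**Cohorts.** We split cumulative incidence by the period of infection. Let $f_0=c(0)$, and for $t\ge1$ let
$$f_t=c(t)-P_1c(t-1)=\int_{t-1}^tP_{t-v}\big[\beta s(v)i(v)\big]\,dv .$$
Then
$$c(T)=\sum_{t=0}^TP_{T-t}f_t,\qquad 0\le f_t\le1,\qquad\sum_{t\ge0}\langle f_t\rangle\le1.\tag{7}$$

There is a constant $C_0$ such that
$$P_uf_t\le C_0\exp(\gamma u)\,i(t+u)\qquad\text{whenever }t,u\ge0\text{ and }t+u\ge1.\tag{8}$$
Indeed, $i'\ge Li-\gamma i$ gives $P_ui(v)\le\exp(\gamma u)\,i(v+u)$ for all real $u,v\ge0$. This proves (8) for $t\ge1$. For $t=0$, we use in addition
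$$i(1)\ge\exp(-\gamma)P_1i(0)+\sigma\exp(-\sigma-\gamma)P_1e(0).$$

By (8) and connectedness, $i(1)$ is positive everywhere. If some $\tau_j$ were infinite, Lemma 7 with $\ell=T-1$ would fail for large $T$. So all deadlines are finite.

**Two quantities that control each other.** For an integer $\Theta\ge1$ define
$$Y_j(\Theta)=\sum_{0\le t\le\tau_j-\Theta}\ \sum_{u=0}^{\tau_j-t}(P_uf_t)_j,\qquad Q(\Theta)=\max_{0\le\ell\le\Theta}\Pr\nolimits_\nu\big[\tau_{X_\ell}<\tau_{X_0}-\Theta\big].$$
The first measures the presence in region $j$ of cohorts infected at least $\Theta$ periods before its deadline. The second measures how often travel links regions with very different deadlines.

If $\tau_{X_\ell}=T$, then $c_{X_\ell}(T)>a$. For $\ell\le\Theta$, Markov's inequality and (7) give
$$\Pr\nolimits_j[\tau_{X_\ell}<\tau_j-\Theta]\le\frac1a\sum_{1\le T<\tau_j-\Theta}\ \sum_{t=0}^T(P_{T-t+\ell}f_t)_j\le\frac{Y_j(\Theta)}a .$$
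Averaging over $j$ yields
$$Q(\Theta)\le\langle Y(\Theta)\rangle/a.\tag{9}$$

In the other direction, we bound each dyadic part of $Y$ by $Q$ at an exponentially larger scale. Let
$$U_j(H)=\sum_{t\ge0:\ H\le\tau_j-t<2H}\ \sum_{u=0}^{2H}(P_uf_t)_j ,$$
so that $Y(\Theta)\le\sum_{l\ge0}U(2^l\Theta)$.

**LEMMA 9.** *There are constants $\alpha,H_0,C_1>0$ such that, for every integer $H\ge H_0$,*
$$\langle U(H)\rangle\le C_1H^2\Big(Q\big(\lceil\exp(\alpha H)\rceil\big)+\exp(-\alpha H)\Big).$$

PROOF. Set
$$\kappa=\min\Big\{\frac1{12},\frac{\delta}{6\gamma+15}\Big\},\quad \alpha=\frac{\kappa^2}{24},\quad n=\lfloor\kappa H\rfloor,\quad \ell=\lfloor H/2\rfloor,\quad\Theta=\lceil\exp(\alpha H)\rceil .$$
For $H_0$ large enough,
$$n\ge\kappa H/2,\quad 4n\le\ell,\quad(2\gamma+5)n\le\delta\ell,\quad 2n+\ell<H,\quad\Theta\ge2H .$$

*Step 1: the walk finds regions with little infection.* Let $D_t$ be the set of regions $k$ such that $i_k(t+q)\le8\exp(-\delta\ell)$ for at least $n$ values $q\in\{1,\dots,2n\}$.

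Suppose $\tau_j-t\ge H$. For each such $q$ we have $1\le t+q+\ell<\tau_j$, so $c_j(t+q+\ell)\le a$. By Lemma 7, the condition for each $q$ fails at $X_\ell$ with probability at most $1/4$. The expected number of failures is at most $n/2$. Hence
$$\Pr\nolimits_j[X_\ell\in D_t]\ge\tfrac12.\tag{10}$$

*Step 2: cohort $t$ barely reaches $D_t$.* Let $0\le u\le2H$, so that $4n\le u+\ell\le3H$. By (8), Lemma 8 applies to $f_t$ at every region of $D_t$, with $\chi=8C_0\exp(2\gamma n-\delta\ell)$.

Our choices give $\exp(4n)\chi\le8C_0\exp(-n)$ and $n\ge n^2/(3H)\ge2\alpha H$. Therefore
$$P_{u+\ell}f_t\le\exp(-2\alpha H)\,\big(8C_0+M^{t,u}\big)\quad\text{on }D_t,\tag{11}$$
where $\|M^{t,u}\|^2\le\|f_t\|^2\le\langle f_t\rangle$.

*Step 3: localization in time.* The epidemic may last arbitrarily long, so we cannot yet sum (11) over $t$. Call $j$ *exceptional* if
$$\Pr\nolimits_j\big[|\tau_{X_\ell}-\tau_j|>\Theta\big]>\tfrac14 .$$
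By reversibility and Markov's inequality, exceptional regions have population share at most $8Q(\Theta)$. Since $U_j(H)\le H(2H+1)$, they contribute at most $24H^2Q(\Theta)$ to $\langle U(H)\rangle$.

Put $D_t'=\{k\in D_t:|\tau_k-t|\le2\Theta\}$. Each region belongs to at most $4\Theta+1$ of these sets, so
$$\sum_t\nu(D_t')\le4\Theta+1.\tag{12}$$
If $j$ is not exceptional and $H\le\tau_j-t<2H$, then (10) gives $(P_\ell\mathbf 1_{D_t'})_j\ge1/4$.

*Step 4: summation.* By the last inequality and self-adjointness, the remaining regions contribute at most
$$4\sum_{t\ge0}\sum_{u=0}^{2H}\big\langle P_uf_t\cdot P_\ell\mathbf 1_{D_t'}\big\rangle=4\sum_{t\ge0}\sum_{u=0}^{2H}\big\langle P_{u+\ell}f_t\cdot\mathbf 1_{D_t'}\big\rangle .$$
Insert (11) and use $\langle M^{t,u}\mathbf 1_{D_t'}\rangle\le\langle f_t\rangle+\nu(D_t')$. By (7) and (12), the result is
$$O\big(H\,\Theta\exp(-2\alpha H)\big)=O\big(H\exp(-\alpha H)\big).\qquad∎$$

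PROOF OF THEOREM 2. Let
$$A=\sup_{\Theta\ge1}\Theta\,Q(\Theta).$$
This is finite, because $Q(\Theta)=0$ once $\Theta\ge\max_j\tau_j$. We first bound $A$ independently of the network.

Lemma 9 gives $\langle U(H)\rangle\le C_1H^2(A+1)\exp(-\alpha H)$. Summing over dyadic scales yields a constant $C_2$ with
$$\langle Y(\Theta)\rangle\le C_2(A+1)\exp(-\alpha\Theta/2)\qquad(\Theta\ge H_0).\tag{13}$$

Take $\Theta_0=C_3\ln(1/a)$ with $C_3$ large enough, recalling that $a\le1/8$. For $\Theta\ge\Theta_0$, (9) and (13) give $\Theta Q(\Theta)\le(A+1)/2$. For $\Theta<\Theta_0$, trivially $\Theta Q(\Theta)\le\Theta_0$. Thus $A\le\max\{\Theta_0,(A+1)/2\}$. Since $A$ is finite,
$$A\le\max\{C_3\ln(1/a),\,1\}.$$

Now choose $\Theta=\lceil C_4\ln(1/(a\varepsilon))\rceil$, with $C_4$ so large that (13) gives $\langle Y(\Theta)\rangle\le a\varepsilon/2$. Outside a set of population share $\varepsilon$, we then have $Y_j(\Theta)\le a/2$.

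For such a region, split the cohorts in (7) into those of age at least $\Theta$ and the rest. By (8),
$$a<c_j(\tau_j)\le Y_j(\Theta)+C_0\,\Theta\exp(\gamma\Theta)\,i_j(\tau_j).$$
Hence
$$i_j(\tau_j)\ge\frac{a}{2C_0\Theta\exp(\gamma\Theta)}\ge(a\varepsilon)^C$$
for a suitable constant $C$. ∎

## 6 Discussion and Robustness

Theorem 1 makes the link in [1] between curvature and disease parameters rigorous. With unit costs and an integer budget $B\ge2$, the box curvature of their expected-detections objective at time $t$ is $1-(1-\max_ji_j(t))^{B-1}$. Provided $\bar p+\eta\le1$, its supremum over time lies, on every network, between
$$1-(1-\bar p/2)^{B-1}\qquad\text{and}\qquad1-(1-\bar p-\eta)^{B-1}.$$

The theorem also shows that the spectral approximation in [1, Theorem 10] can be far off. On a connected symmetric network, the population vector is the dominant eigenvector of their next-generation matrix, with eigenvalue $R_0$. Their formula therefore multiplies $R_0$ by the ratio of the largest population to the smallest. For $\sigma=\gamma$, $R_0=2$ and a ratio of $10$, it returns about $0.24$. The true value lies between $0.038$ and $0.077+\eta$.

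Polynomial dependence on $1/a$ in Corollary 3 is unavoidable. Consider one isolated region with seed at most $a$. The inequalities $i'\ge-\gamma i$ and $c'\le\beta c$ give
$$\sum_{T=1}^{\tau}i(T)\le\frac{\exp(\gamma)}{\gamma}\,c(\tau+1)\le\frac{\exp(\gamma+2\beta)}{\gamma}\,a .$$
Detection by the deadline with probability $1/2$ therefore needs $\Omega(1/a)$ tests per period.

### 6.1 Modeling assumptions

The proof of Theorem 2 uses the transmission rate only through a lower bound in Lemma 7 and an upper bound in (8). It therefore also covers piecewise continuous regional rates $\beta_j(t)\in[\beta,\beta']$ with $\beta>\gamma$. The constants then depend on $\beta'$ as well.

The results have the following limits.

- They concern the deterministic model, in which arbitrarily small infected fractions can grow. We make no claim about finite stochastic populations.
- Theorem 2 weights regions by population. If populations differ by a factor of at most $\Lambda$, the exceptional regions form at most a fraction $\Lambda\varepsilon$ of all regions.
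- The exponent $C$ from our proof is large. Corollary 3 establishes independence of the network, but does not give a practical sample size.
- The networks in Proposition 6 have one-way flows and changing populations. We do not determine the exact infimum of $p_{\max}$ over symmetric networks. For vanishing seeds, Theorem 1 places it in $[p_-,p_+]$.

## 7 Conclusion

In the SEIR metapopulation model with a small seed, the pathogen determines the worst regional peak up to a sharp factor of two, whatever the mobility network. When flows are symmetric and the network is connected, the pathogen also determines a per-region testing level that detects almost every region early. Mobility data can still reduce the cost of surveillance, but neither guarantee requires it.
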